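\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\renewcommand{\epsilon}{\varepsilon}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\calM{\mathcal{M}}
\def\calJ{\mathcal{J}}
\def\bK{\mathbf{K}}
\def\E{\mathbb{E}}
\def\emd{d_{\textsf{EM}}}
\def\dep{\mathrm{dep}}
\def\TV{\mathrm{TV}}

\begin{document}
\title{The Price of Protecting Small Changes in\\ User-Level Metric Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy (DP) under the earth mover's distance, or $\emd$-DP, protects smaller changes to a user's data more strongly. Imola, Roy Chowdhury and Chaudhuri also proposed a discrete relaxation, which gives a single guarantee $\epsilon$ to all changes up to distance $r$. Standard user-level DP is the case $r=1$. We ask what it costs to pass from the relaxation to the full definition in the central model. We consider tasks whose loss is Lipschitz in $\emd$, and we allow the mechanism to be redesigned and the loss to grow slightly.

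We prove three results. First, when $\delta=0$ the cost is a constant factor, on every finite domain. Second, when $\delta>0$ the trivial conversion can be optimal. For $\epsilon\le1$ and $n\gtrsim\log(nm)/\epsilon$ users with $m$ items each, we construct a task on a doubly exponentially large domain with the discrete metric. User-level $(\epsilon,e^{-\epsilon n/10})$-DP solves it with zero loss, with high probability, while $(\alpha,\delta')$-$\emd$-DP with $\delta'\ll\epsilon$ needs $\alpha=\Omega(\epsilon m)$ to avoid constant loss. Third, for fixed $\epsilon$ and $\delta$, a related task needs only $2^{O(\log^*m)}$ users under user-level DP, but $\Omega(m/\alpha)$ users under $\emd$-DP with $\delta'\ll1/n$.
\end{abstract}

\section{Introduction}
Differential privacy (DP) limits how much the output of an analysis can depend on any one person. When each person contributes many items, user-level DP gives the same guarantee $\epsilon$ whether one item changes or all of them do. Imola, Roy Chowdhury and Chaudhuri~\cite{IRC} studied a graded alternative, $\emd$-DP, in which a change of earth mover's distance $u\le1$ is protected with parameter $\alpha u$.

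To handle datasets of arbitrary size, they also introduced \emph{discrete} $\emd$-DP. It protects every change of distance at most $r$ with parameter $\epsilon$, and it is the guarantee that their black-box reduction delivers. They regard it as roughly equivalent to $\emd$-DP with $\alpha\approx\epsilon/r$, since the two differ mainly on changes smaller than $r$~\cite[Section 5]{IRC}. At $r=1$, they show that for certain linear queries, $\emd$-DP with $\alpha=\epsilon$ is about as accurate as user-level DP. For general mechanisms they give only the conversion $\alpha=\epsilon/d_{\min}$, where $d_{\min}$ is the smallest distance between two inputs, and they describe it as very loose~\cite[Section 8]{IRC}.

How far do these comparisons extend? If a task can be solved under the discrete definition, can it be solved under the full one with $\alpha=O(\epsilon/r)$?

Some restriction on the task is needed. Deciding whether all users hold exactly the same dataset, or all hold slightly different ones, is easy under user-level DP and is just what $\emd$-DP is meant to prevent. We therefore consider only tasks whose loss is \emph{Lipschitz} in $\emd$, on all inputs. Small changes to the data then barely affect the quality of any answer, so one might expect that hiding them is free. One might instead expect a cost of $\sqrt m$, since a user with $m$ distinct items has about $\sqrt m$ times the $\ell_2$-sensitivity of one item. We show that the first expectation is right for pure DP, and that both are wrong for approximate DP.

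\subsection{Details of Our Contributions}
We work in the central model with $n$ users and $\epsilon\le1$. Items come from a metric space $\calX$ with $k$ points whose nonzero distances lie in $[1/h,1]$. The case $h=1$ is the discrete metric. With $m$ items per user, the trivial conversion from user-level DP gives $\alpha=\epsilon mh$. Table~\ref{tab} summarizes the results.

\subsubsection{Conversion for Pure DP}
\begin{thm}[Informal version of Theorem~\ref{thm:pure}]
A Lipschitz task that is solvable under $(\epsilon,0,r)$-discrete $\emd$-DP is solvable under $(6\epsilon/r,0)$-$\emd$-DP, with additional loss $r$ and failure probability $2e^{-\epsilon n}$.
\end{thm}
For user-level DP, a similar conversion exists whenever $\delta\le e^{-\epsilon n}/(4n)$. Both are short adaptations of known techniques, and they set the baseline for our main result.

\subsubsection{A Tight Lower Bound for Approximate DP}
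\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Let $\epsilon n\gtrsim\log(nmh)$. On a domain of doubly exponential size, there is a Lipschitz task that user-level $(\epsilon,e^{-\epsilon n/10})$-DP solves with zero loss, with high probability. Under $(\alpha,\delta')$-$\emd$-DP with $\delta'\ll\epsilon$, the loss is constant unless $\alpha=\Omega(\epsilon mh)$.
\end{thm}
So the conversion $\alpha=\epsilon/d_{\min}$ is optimal up to a constant, even if we may replace the mechanism and tolerate a small constant loss. As $\delta$ grows from $e^{-2\epsilon n}$ to $e^{-\epsilon n/10}$, the worst-case ratio $\alpha/\epsilon$ moves from a constant to the trivial maximum. For every $\delta>0$, the second case applies once there are enough users.

\subsubsection{Separations with Few Users}
\begin{thm}[Informal version of Theorem~\ref{thm:few}]
Fix $\epsilon$ and $\delta>0$. On a large domain with the discrete metric, there is a Lipschitz task that needs $2^{O(\log^*m)}$ users under user-level DP, and $\Omega(m/\alpha)$ users under $(\alpha,\delta')$-$\emd$-DP with $\delta'\ll1/n$. With one item per user and a suitable metric on at most $k$ points, the same holds with $\log k$ in place of $m$.
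\end{thm}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}\toprule
Given guarantee & Setting & Sufficient $\alpha$ & Necessary $\alpha$\\\midrule
$(\epsilon,0,r)$-discrete & any finite $\calX$ & $6\epsilon/r$ & \\
User-level & $\delta\le e^{-\epsilon n}/(4n)$ & $O(\epsilon)$ & \\
User-level & $e^{-\epsilon n/10}\le\delta\ll\epsilon$, \ $\epsilon n\gtrsim\log(nmh)$ & $\epsilon mh$ & $\Omega(\epsilon mh)$\\
User-level & $m=1$, \ $k$ points, \ suitable $n\ll1/\delta$ & $O(\epsilon\log k)$ & $\frac{\epsilon\log k}{2^{O(\log^*k)}\log(1/\epsilon\delta)}$\\\bottomrule
\end{tabular}
\caption{The cost of obtaining $(\alpha,\delta)$-$\emd$-DP, in the worst case over domains and Lipschitz tasks. The additional loss allowed is $r$ in the first row and $1/100$ in the others.}\label{tab}
\end{table}

\section{Background}
\subsection{Differential Privacy}
Let $(\calX,d_\calX)$ be a finite metric space of diameter at most $1$. A dataset $K\in\calX^*$ is a nonempty finite multiset, and $\tilde K$ is its normalized histogram. We write $\emd(K,K')$ for the minimum of $\E\,d_\calX(x,x')$ over couplings of $\tilde K$ and $\tilde K'$. An \emph{input} is a tuple $\bK=(K_1,\dots,K_n)$ of datasets. Two inputs are \emph{neighbors at distance $u$} if they differ only at one user $i$, and $\emd(K_i,K_i')=u$.

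We write $P\approx_{\epsilon,\delta}P'$ if $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$, and the same holds with $P$ and $P'$ exchanged. In that case $P(O)-P'(O)\le(1-e^{-\epsilon})P(O)+\delta$, so the total variation distance satisfies
\begin{equation}\label{eq:tv}
\TV(P,P')\le\epsilon+\delta.
\end{equation}

\begin{defn}[\cite{IRC}]
A mechanism $\calM$ satisfies
\begin{itemize}
\item \emph{$(\epsilon,\delta)$-user-level DP} if $\calM(\bK)\approx_{\epsilon,\delta}\calM(\bK')$ for all neighbors;
\item \emph{$(\epsilon,\delta,r)$-discrete $\emd$-DP} if this holds for all neighbors at distance at most $r$;
\item \emph{$(\alpha,\delta)$-$\emd$-DP} if $\calM(\bK)\approx_{\alpha u,\delta}\calM(\bK')$ for all $u$ and all neighbors at distance $u$.
\end{itemize}
The last guarantee is \emph{bounded} if $\calM$ is defined only on inputs whose datasets all have size $m$.
\end{defn}
User-level DP implies discrete $\emd$-DP for every $r$. A real function of the input has \emph{sensitivity $1$} if it changes by at most $1$ between any two neighbors.

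\subsection{Graphs of Large Girth}
Erd\H{o}s and Sachs~\cite{ES} proved that for every $g\ge3$ there is a connected $3$-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices. For an integer $R\ge1$, let $G_R=(V,E)$ be such a graph with $g=8R$, and let $d_G$ be its path metric. Every ball of radius at most $3R$ induces a tree. Every path with at most $2R$ edges is the unique shortest path between its ends. We add a failure symbol $\bot$ and set $d_G(\bot,v)=\infty$.

A \emph{cover} of $G_R$ is a finite $3$-regular graph $\Omega$ with a map $\pi:\Omega\to V$ that sends the three neighbors of each $\omega$ onto the three neighbors of $\pi(\omega)$.

\section{Definition of Lipschitz Tasks}
Let $D(\bK,\bK')=\frac1n\sum_{i}\emd(K_i,K_i')$.
\begin{defn}
A \emph{Lipschitz task} consists of a finite set $\calY$ and a loss $L:(\calX^*)^n\times\calY\to[0,\infty)$ such that
\[|L(\bK,y)-L(\bK',y)|\le D(\bK,\bK')\qquad\text{for all }\bK,\bK',y.\]
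A mechanism is \emph{$(t,\beta)$-accurate} if $\Pr[L(\bK,\calM(\bK))>t]\le\beta$ for every input in its domain.
\end{defn}
Both applications in~\cite{IRC} have this form once outputs are rounded to a finite net. Put $P=\frac1n\sum_i\tilde K_i$. A linear query given by a $1$-Lipschitz function $f$ has loss $\|\E_Pf-y\|$, and frequency estimation has loss $\emd(P,y)$.

\begin{fact}[The trivial conversion]\label{fact}
If nonzero distances in $\calX$ are at least $1/h$, then $(\epsilon,\delta)$-user-level DP implies bounded $(\epsilon mh,\delta)$-$\emd$-DP.
\end{fact}
This holds because distinct datasets of size $m$ are at distance at least $1/(mh)$.

\section{Mechanisms for Obtaining $\emd$-DP}\label{sec:upper}
We first give two cases in which Fact~\ref{fact} can be improved. The proofs are in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:pure}
Let $\calM$ be $(t,1/2)$-accurate for a Lipschitz task, and let $0<\rho\le r\le1$. Suppose that either
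\begin{enumerate}
\item[(a)] $\calM$ satisfies $(\epsilon,0,r)$-discrete $\emd$-DP, or
\item[(b)] $\calM$ satisfies $(\epsilon,\delta)$-user-level DP with $\delta\le e^{-\epsilon n}/(4n)$.
\end{enumerate}
Then some $(6\epsilon/\rho,0)$-$\emd$-DP mechanism is $(t+\rho,2e^{-\epsilon n})$-accurate.
\end{thm}
\noindent\textbf{Remarks.} The bound does not depend on $\calX$ or on the dataset sizes. The new mechanism need not be efficient.

\medskip\noindent\textbf{Proof Sketch.} For (a), we discard the inaccurate outputs of $\calM$ and replace each log-probability by its smallest Lipschitz majorant. Group privacy bounds the weight that this adds to bad outputs. For (b), we run the exponential mechanism with one fixed output distribution of $\calM$ as its base measure.

\medskip For larger $\delta$, random rounding of each dataset gives a bound that depends on the domain.
\begin{lemma}\label{lem:round}
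Let $\calM$ satisfy $(\epsilon,\delta)$-user-level DP with $\epsilon\le1$, and be $(t,\beta)$-accurate for a Lipschitz task. For every $\rho>0$, some bounded $(6\epsilon\ln(2k^m)/\rho,\delta)$-$\emd$-DP mechanism is $(t+\rho,\beta)$-accurate.
\end{lemma}

\section{A Tight Lower Bound for Approximate DP}\label{sec:main}
We now show that Fact~\ref{fact} cannot be improved in general. The proofs are in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $0<\epsilon\le1$, and let $n,m,h$ be positive integers with $\epsilon n\ge1500\ln(2nmh)$. There is a space $\calX$ of size $2^{2^{O(nmh)}}$, with nonzero distances in $[1/h,1]$, and a Lipschitz task with losses in $[0,1/80]$, such that the following hold.
\begin{enumerate}
\item[(i)] Some $(\epsilon,e^{-\epsilon n/10})$-user-level DP mechanism is $(0,e^{-\epsilon n/20})$-accurate.
\item[(ii)] If $\frac{\alpha}{mh}+\delta'\le10^{-7}\epsilon$, then every bounded $(\alpha,\delta')$-$\emd$-DP mechanism has, on some input, loss $1/80$ with probability at least $0.9$.
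\end{enumerate}
\end{thm}
\noindent\textbf{Remarks.} The mechanism in (i) satisfies discrete $\emd$-DP for every $r$. The required $\alpha$ therefore exceeds $\epsilon/r$ by a factor $\Omega(rmh)$, which is unbounded for each fixed $r$. When $h=1$, the proof of (ii) applies to every item-level $(\epsilon',\delta')$-DP mechanism with $\epsilon'+\delta'\le10^{-7}\epsilon$. For this task, protecting one item is as hard as protecting a whole user, up to a constant factor in $\epsilon$, although one item changes the loss by at most $1/(nm)$. We have not optimized the constants.

The users will jointly encode a vertex of $G_R$, and the task is to name a nearby vertex. The next three subsections give the ingredients.

\subsection{Stable Mechanisms Cannot Locate a Vertex}
\begin{lemma}\label{lem:drift}
Let $(\Omega,\pi)$ be a cover of $G_R$. Let $(P_\omega)_{\omega\in\Omega}$ be distributions on $V\cup\{\bot\}$ with $\TV(P_\omega,P_{\omega'})\le\tau$ for adjacent $\omega,\omega'$. If $\omega$ is uniform and $Y\sim P_\omega$, then
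\[\Pr[d_G(Y,\pi(\omega))\le2R]\le3\tau+2^{-R}.\]
\end{lemma}
\noindent\textbf{Proof Sketch.} In a $3$-regular tree, a random step tends to move away from any given vertex. But a random edge looks the same in both directions, and $Y$ barely depends on which end produced it. The drift away from $Y$ is thus at most $\tau$, however large $R$ is.

\subsection{Encoding a Vertex in Many Items}
We need a step in $G_R$ to change few items, and a long journey to change nearly all of them. To arrange this, we give each vertex many encodings, indexed by a cover.

\begin{lemma}\label{lem:code}
Let $R\ge1$ and $0<\gamma\le1$. There are a cover $(\Omega,\pi)$ of $G_R$, an alphabet $\Sigma$ of size $2^{|E|}$, and a map $c:\Omega\to\Sigma^R$ such that
\begin{enumerate}
\item[(a)] if $\omega,\omega'$ are adjacent, then $c(\omega)$ and $c(\omega')$ differ in at most $\lceil9/\gamma\rceil$ positions;
\item[(b)] if $c(\omega)$ and $c(\omega')$ agree in at least $\gamma R$ positions, then $d_G(\pi(\omega),\pi(\omega'))<R$.
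\end{enumerate}
\end{lemma}
\noindent\textbf{Proof Sketch.} We use the $\mathbb{Z}_2$-homology cover~\cite{AGS,Ost}, which records the parity of the number of times a walk has crossed each edge. Each parity is stored in a few random positions.

\subsection{User-Level DP Can Locate a Vertex}\label{sec:depth}
Suppose that each $\omega$ in a cover of $G_R$ has been assigned an input $\bK^\omega$. We define a task with outputs $\calY=V\cup\{\bot\}$ by
\begin{equation}\label{eq:loss}
L(\bK,y)=\max_{\omega:\ d_G(y,\pi(\omega))>2R}\Big(\tfrac1{80}-D(\bK,\bK^\omega)\Big)_+ .
\end{equation}
It is Lipschitz, being a maximum of Lipschitz functions. An answer is penalized when the input is close to an encoding of a vertex far from that answer.

Suppose also that we have a family $\calJ$ of nonempty sets of users, called \emph{committees}, with two properties:
\begin{enumerate}
\item[(C1)] Every set of at least $n/10$ users contains a committee.
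\item[(C2)] If $\emd(K_i^\omega,K_i^{\omega'})\le1/2$ for all $i$ in some committee, then $d_G(\pi(\omega),\pi(\omega'))<R$.
\end{enumerate}
Fix an ordering of $\Omega$. On input $\bK$, a committee $J$ finds the first $\omega$ with $\emd(K_i,K_i^\omega)\le1/4$ for all $i\in J$, and \emph{votes} for $\pi(\omega)$. It abstains if there is no such $\omega$. For a set $I$ of users, consider the votes of the committees contained in $I$. Let $H(I)\subseteq V$ be the union of the shortest paths between all pairs of these votes that are at distance at most $2R$, including equal pairs. The \emph{depth} of a vertex is
\[\dep(y)=\min\{|S|:\ S\subseteq[n],\ y\notin H([n]\setminus S)\}.\]

\begin{lemma}\label{lem:depth}
Assume (C1) and (C2). Each $\dep(y)$ has sensitivity $1$, and the vertices of positive depth lie on at most $|\calJ|^2$ shortest paths of length at most $2R$. Moreover, if $D(\bK,\bK^\omega)<1/80$ for some $\omega$, then
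\begin{enumerate}
\item[(a)] every vertex of depth greater than $n/20$ has loss $0$;
\item[(b)] there is a vertex $y_0$ of depth greater than $0.4n$ such that, for every $z$ of depth at least $0.2n$, all vertices on the shortest path from $y_0$ to $z$ have depth at least $0.15n$.
\end{enumerate}
\end{lemma}
A ball of radius $R$ has exponentially many vertices, but each pair of votes contributes only $O(R)$ candidates. Approximate DP can exploit this through the following variant of the choosing mechanism of~\cite{BNS}.

\begin{lemma}\label{lem:select}
Let $\epsilon\le1$ and $\delta>0$. Let $\sigma(y)\ge0$, for $y\in V$, be scores of sensitivity $1$, at most $Q$ of which are positive on any input. Give weight $e^{\epsilon\sigma(y)/2}$ to each vertex of positive score, weight $0$ to the other vertices, and weight $3Q/\delta$ to $\bot$. Sampling in proportion to these weights satisfies $(\epsilon,\delta)$-user-level DP. If at least $Q'$ vertices have score at least $t_1>0$, then the probability of returning $\bot$ or a vertex of score at most $t_0$ is at most
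\[\frac{Q}{Q'}\,e^{-\epsilon t_1/2}\Big(\frac3\delta+e^{\epsilon t_0/2}\Big).\]
\end{lemma}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}.} We take $R=nmh$ and $\gamma=\Theta(\epsilon)$, and divide the positions of $c(\omega)$ among the users. One step in the cover changes $O(1/\epsilon)$ positions, so Lemma~\ref{lem:drift} gives (ii). A family of $e^{O(\gamma n)}$ committees of size $2\gamma n$ satisfies (C1) and (C2), so selecting a deep vertex gives (i).

\medskip\noindent\textbf{Open Questions.} We do not know whether a domain of polynomial size suffices when $h=1$. Our task also depends on how the items are divided among users, and tasks that depend only on the pooled data may admit a better conversion.

\section{Separations with Few Users}\label{sec:few}
Theorem~\ref{thm:main} uses at least logarithmically many users in $m$. Far fewer already give a large separation. The proof is in Appendix~\ref{app:few}.

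\begin{thm}\label{thm:few}
There is an absolute constant $C$ with the following property. Let $R\ge5$ be an integer, $0<\epsilon\le1$, $0<\delta\le1/2$, and $n\ge2^{C\log^*R}\,\epsilon^{-1}\ln\frac1{\epsilon\delta}$. Consider either of two settings:
\begin{enumerate}
\item[(a)] $m=1$, and $\calX$ is a certain metric space with at most $2^{8R+1}$ points;
\item[(b)] $m=R$, and $\calX$ is a certain set of $2^{2^{O(R)}}$ points with the discrete metric.
\end{enumerate}
There is a Lipschitz task for which some $(\epsilon,\delta)$-user-level DP mechanism is $(0,0.1)$-accurate. If $n(\alpha/R+\delta')\le10^{-3}$, then every bounded $(\alpha,\delta')$-$\emd$-DP mechanism for this task has, on some input, loss $1/80$ with probability at least $0.9$.
\end{thm}
\noindent\textbf{Remarks.} In setting (a), the task is to locate a cluster that contains most of the users. It shows that for $m=1$ and constant $\rho<1/80$, Lemma~\ref{lem:round} is optimal up to a factor $2^{O(\log^*k)}\ln\frac1{\epsilon\delta}$, provided that $\delta\le1/(2000n)$ for the smallest admissible $n$. We do not close this gap. Taking $\epsilon=1$ and $\delta=\delta'=n^{-2}$ shows that a conversion bound on $\alpha$ depending on $n$ alone, if one exists, must be a tower of twos of height $\Omega(\log n)$.

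\medskip\noindent\textbf{Proof Sketch.} All users receive the same encoding, and each user is a committee. Selecting a deep vertex directly would take about $\log R$ users. We first estimate the diameter $j$ of the deep region, which is a quasi-concave optimization problem. We then select among $O(n^2j)$ candidates, of which $\Omega(j)$ are good, so that $j$ cancels.

\section{Related Work}
\textbf{Metric DP.} Metric DP is due to Chatzikokolakis et al.~\cite{CABP}. The earth mover's version was used for text in~\cite{FDM} and developed at the user level in~\cite{IRC}, which is the source of the definitions that we compare. Boedihardjo, Strohmer and Vershynin~\cite{BSV} describe the optimal accuracy of pure metric DP on norm-convex spaces through packing numbers. Qiu~\cite{Qiu} uses interpolation to enforce metric DP between the points of a discretized domain. We know of no earlier tight bound on converting discrete or user-level DP to $\emd$-DP.

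\noindent\textbf{User-level DP.} Ghazi et al.~\cite{GKKMMZ} convert item-level algorithms into user-level ones, saving a factor of about $\sqrt m$ in users for i.i.d.\ data. We study the opposite direction, on worst-case inputs.

\noindent\textbf{Generic conversions.} Theorem~\ref{thm:pure}(a) combines Lipschitz extension of log-probabilities~\cite{BCSZ} with the exponential mechanism~\cite{MT}, in the spirit of transformations from robustness to privacy~\cite{AUZ}. Part (b) follows the probabilistic representation argument of~\cite{BNSrep}. Lemma~\ref{lem:round} combines a standard Lipschitz partition of unity with amplification by mixing~\cite{BBG}.

\noindent\textbf{Private selection.} Selection among few nonzero scores and private quasi-concave optimization come from Beimel, Nissim and Stemmer~\cite{BNS}. Our depth is a tree analogue of Tukey depth, which was used for private center points in~\cite{BMNS}.

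\noindent\textbf{Coarse geometry.} Lemma~\ref{lem:drift} is a quantitative form of Willett's theorem that graphs of large girth and minimum degree at least $3$ fail property A~\cite{Wil}. Homology covers were used to embed such graphs by Arzhantseva, Guentner and \v{S}pakula~\cite{AGS} and by Ostrovskii~\cite{Ost}. Lemma~\ref{lem:code} adds a random grouping of their coordinates. Our main new observation is that this obstruction stops $\emd$-DP but not approximate user-level DP, even after every user's data is perturbed.

\section{Interpretation of the Results}
The discrete and full definitions of $\emd$-DP promise similar protection for changes larger than $r$. For pure DP they also permit essentially the same Lipschitz tasks. For approximate DP they do not, even when $\delta$ is exponentially small. A discrete guarantee with $\delta>0$ is therefore not evidence that the same utility is available with $\alpha\approx\epsilon/r$.

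Our examples are worst-case constructions in the central model. They contradict none of the theorems of~\cite{IRC}, and they do not rule out a sharper analysis of a particular algorithm, such as the sampling reduction of that paper.

\section{Conclusion}
For Lipschitz tasks, protecting small changes costs a constant factor under pure DP. Under approximate user-level DP, with enough users and a large enough domain, it can cost the full factor $mh$ of the trivial conversion. The tight cost on small domains remains open.

\appendix
\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:pure}}
Let $p_\bK$ be the distribution of $\calM(\bK)$, and let $\lambda=3\epsilon/\rho$. In both cases we define weights $w_\bK(y)$ that change by a factor of at most $e^{\lambda u}$ between neighbors at distance $u$. Sampling $y$ in proportion to $w_\bK(y)$ then satisfies $(2\lambda,0)$-$\emd$-DP.

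\emph{Case (a).} Let $K,K'$ be datasets at distance $u$, and let $j=\max\{1,\lceil u/r\rceil\}\le1+u/r$. The mixtures $(1-\frac aj)\tilde K+\frac aj\tilde K'$, for $a=0,\dots,j$, have rational entries, so they are histograms of datasets. Consecutive ones are at distance at most $r$. Applying the privacy guarantee along these chains, one user at a time, gives
\begin{equation}\label{eq:group}
p_{\bK'}(y)\le\exp\big(\epsilon n(1+D(\bK,\bK')/r)\big)\,p_\bK(y).
\end{equation}
With $\sup\emptyset=0$, define
\[w_\bK(y)=\sup\big\{p_{\bK'}(y)\,e^{-\lambda nD(\bK,\bK')}:\ L(\bK',y)\le t\big\}.\]
The triangle inequality gives the required bound between neighbors. Taking $\bK'=\bK$ shows that $\sum_yw_\bK(y)\ge1/2$.

If $L(\bK,y)>t+\rho$, then every $\bK'$ in the supremum has $D=D(\bK,\bK')>\rho$. Since $\rho\le r$,
\[\epsilon n(1+D/r)-\lambda nD\le\epsilon n(1-2D/\rho)\le-\epsilon n.\]
By~\eqref{eq:group}, $w_\bK(y)\le e^{-\epsilon n}p_\bK(y)$. Such outputs therefore have total probability at most $2e^{-\epsilon n}$.

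\emph{Case (b).} Fix any input $\bK^0$ and put $w_\bK(y)=p_{\bK^0}(y)e^{-\lambda nL(\bK,y)}$. The bound between neighbors holds because $L$ is Lipschitz. For $O=\{y:L(\bK,y)\le t\}$, group privacy gives
\[\tfrac12\le p_\bK(O)\le e^{\epsilon n}p_{\bK^0}(O)+ne^{\epsilon n}\delta,\]
so $p_{\bK^0}(O)\ge e^{-\epsilon n}/4$. The loss exceeds $t+\rho$ with probability at most
\[\min\{1,4e^{\epsilon n-\lambda n\rho}\}=\min\{1,4e^{-2\epsilon n}\}\le2e^{-\epsilon n}.\tag*{\qed}\]

\subsection{Proof of Lemma~\ref{lem:round}}
Let $Z$ be the set of datasets of size $m$, so $|Z|\le k^m$, and let $\lambda=\ln(2k^m)/\rho$. For $K,z\in Z$, put
\[w_K(z)=e^{\lambda(\rho-\emd(K,z))_+}-1,\qquad W_K=\sum_zw_K(z),\qquad\mu_K=w_K/W_K.\]
The new mechanism replaces each $K_i$ by an independent sample from $\mu_{K_i}$, and runs $\calM$. No dataset moves by more than $\rho$, which proves the accuracy claim.

Let $\emd(K,K')=u$, and assume without loss of generality that $W_K\ge W_{K'}$. We have $W_K\ge w_K(K)\ge|Z|$ and $|w_K(z)-w_{K'}(z)|\le\lambda u\,(w_K(z)+w_{K'}(z)+1)$. Hence
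\[\tau:=\TV(\mu_K,\mu_{K'})\le\|w_K-w_{K'}\|_1/W_K\le3\lambda u.\]
Fix an event $O$. Let $f(z)$ be its probability when the changed user is rounded to $z$, averaged over the other users' roundings. User-level DP gives $\max f\le e^\epsilon\min f+\delta$. Therefore
\[|\E_{\mu_K}f-\E_{\mu_{K'}}f|\le\tau(\max f-\min f)\le2\epsilon\tau\min f+\delta.\]
Both expectations are at least $\min f$, and $1+2\epsilon\tau\le e^{6\epsilon\lambda u}$. This proves the privacy claim.\qed

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:drift}}
Let $F_j=\Pr[d_G(Y,\pi(\omega))\le j]$, and let $\omega'$ be a uniform neighbor of $\omega$, independent of $Y$ given $\omega$. For $1\le j\le3R$, define
\[\phi(\omega,\omega',y)=\min\{d_G(y,\pi(\omega')),j\}-\min\{d_G(y,\pi(\omega)),j\}\in[-1,1].\]
Condition on $\omega$ and $Y$, and let $d=d_G(Y,\pi(\omega))$. The vertex $\pi(\omega')$ is a uniform neighbor of $\pi(\omega)$, and balls of radius $j$ induce trees. So the conditional mean of $\phi$ is at least $1/3$ if $d<j$, equals $-1/3$ if $d=j$, and equals $0$ if $d>j$. Thus
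\[\E\,\phi(\omega,\omega',Y)\ge\tfrac13(2F_{j-1}-F_j).\]

The pair $(\omega,\omega')$ is exchangeable, and $\phi$ is antisymmetric in it. For $Y'\sim P_{\omega'}$, this gives $\E\,\phi(\omega,\omega',Y')=-\E\,\phi(\omega,\omega',Y)$. These two expectations differ by at most $2\tau$, so $\E\,\phi(\omega,\omega',Y)\le\tau$.

Together the bounds give $F_{j-1}-3\tau\le\frac12(F_j-3\tau)$. Applying this for $j=2R+1,\dots,3R$ yields $F_{2R}-3\tau\le2^{-R}$.\qed

\subsection{Proof of Lemma~\ref{lem:code}}
Give each edge $s=\lceil9/\gamma\rceil$ independent uniform colors from $[R]$. A fixed path with $R$ edges avoids a fixed set of at least $\gamma R$ colors with probability at most $(1-\gamma)^{sR}\le e^{-9R}$. There are at most $|V|\cdot3\cdot2^{R-1}\le3\cdot2^{9R}$ such paths, and at most $2^R$ such sets. Since $3\cdot2^{10R}e^{-9R}<1$, we may fix a coloring in which every path with $R$ edges misses fewer than $\gamma R$ colors.

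For $\omega\in\mathbb{F}_2^E$, viewed as a set of edges, let $\partial\omega\in\mathbb{F}_2^V$ be its vector of degree parities. Fix $v_0\in V$. Let $\Omega$ consist of all $\omega$ with $\partial\omega=\mathbf{1}_v+\mathbf{1}_{v_0}$ for some $v\in V$. This $v$ is unique, and we set $\pi(\omega)=v$. Join $\omega$ to $\omega+\mathbf{1}_e$ for each of the three edges $e$ at $\pi(\omega)$. If $e=vv'$, then $\pi(\omega+\mathbf{1}_e)=v'$. So adjacency is symmetric, and $(\Omega,\pi)$ is a cover.

Let $\Sigma=\mathbb{F}_2^E$, and let $c(\omega)_j$ be the set of edges of $\omega$ that carry color $j$. Adding $\mathbf{1}_e$ affects only the colors of $e$, which proves (a).

For (b), suppose that $v=\pi(\omega)$ and $v'=\pi(\omega')$ are at distance at least $R$. They are the only vertices of odd degree in $\omega+\omega'$. This edge set therefore contains a path from $v$ to $v'$, which has at least $R$ edges. We have $c(\omega)_j\ne c(\omega')_j$ for every color $j$ on this path. So the two words agree in fewer than $\gamma R$ positions.\qed

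\subsection{Proof of Lemma~\ref{lem:depth}}
The set $H(I)$ is increasing in $I$ and depends only on the data of the users in $I$. Also $H(\emptyset)=\emptyset$, so depth is well defined. If deleting $S$ removes $y$ from $H$ on one input, then deleting $S\cup\{i\}$ does so on any neighbor that differs at user $i$. This gives sensitivity $1$. The vertices of positive depth are those of $H([n])$, which is a union of at most $|\calJ|^2$ paths of the stated kind.

Now let $D(\bK,\bK^\omega)<1/80$, and let $T$ be the ball of radius $R$ around $\pi(\omega)$. By Markov's inequality, the set $I_0=\{i:\emd(K_i,K_i^\omega)\le1/4\}$ omits at most $n/20$ users. No committee contained in $I_0$ abstains. By the triangle inequality and (C2), each such committee votes in $T$. Hence for every $I\subseteq I_0$, the set $H(I)$ is the subtree of $T$ spanned by the votes of the committees in $I$.

(a) A vertex $y$ of depth greater than $n/20$ belongs to $H(I_0)\subseteq T$. Let $\omega'$ be any element with $D(\bK,\bK^{\omega'})<1/80$. At least $0.9n$ users $i$ have $K_i$ within $1/4$ of both $K_i^\omega$ and $K_i^{\omega'}$. By (C1) and (C2), $d_G(\pi(\omega),\pi(\omega'))<R$, and so $d_G(y,\pi(\omega'))\le2R$. Every term in~\eqref{eq:loss} therefore vanishes.

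(b) Consider the subtrees $H(I_0\setminus S)$ with $|S|\le0.4n$. For two such sets $S,S'$, the set $I_0\setminus(S\cup S')$ has at least $0.15n$ users. It contains a committee, whose vote lies in both subtrees. Pairwise intersecting subtrees of a finite tree have a common vertex, by the Helly property. Let $y_0$ be such a vertex. Then $\dep(y_0)>0.4n$.

Let $\dep(z)\ge0.2n$ and $|S|<0.15n$. The complement of $I_0\setminus S$ has fewer than $0.2n$ users, so $z\in H(I_0\setminus S)$. This subtree also contains $y_0$, and hence the shortest path from $y_0$ to $z$. Thus every vertex of that path has depth at least $0.15n$.\qed

\subsection{Proof of Lemma~\ref{lem:select}}
Let $w,w'$ be the weights on two neighbors, with totals $W,W'\ge3Q/\delta$. If $w'(y)>0$, then $w(y)\le e^{\epsilon/2}w'(y)$. If $w'(y)=0$, then $w(y)\le e^{\epsilon/2}$, and at most $Q$ such vertices have $w(y)>0$. So $w(O)\le e^{\epsilon/2}(w'(O)+Q)$ for every event $O$. By symmetry, $W'\le e^{\epsilon/2}(W+Q)$. Therefore
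\[\frac{w(O)}W\le\frac{w(O)+Q}{W+Q}\le\frac{e^{\epsilon/2}w'(O)}{W+Q}+\frac{(e^{\epsilon/2}+1)Q}W\le e^\epsilon\frac{w'(O)}{W'}+\delta.\]
For the last claim, the listed outputs have weight at most $3Q/\delta+Qe^{\epsilon t_0/2}$, and $W\ge Q'e^{\epsilon t_1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{The task.} The hypothesis implies $\epsilon n\ge1000$. Set
\[R=nmh,\qquad b=\lfloor\epsilon n/1000\rfloor\ge1,\qquad\gamma=\frac b{2n}\ge\frac\epsilon{4000},\]
and apply Lemma~\ref{lem:code}. Let $\calX=[m]\times\Sigma^h$. Two items with different first coordinates are at distance $1$. Otherwise, their distance is the fraction of the $h$ symbols in which they differ. This is a metric space of the stated size, with nonzero distances in $[1/h,1]$.

Index the $R$ positions by $[n]\times[m]\times[h]$. A word $x\in\Sigma^R$ defines the input in which user $i$ holds the $m$ items $(a,x_{i,a,\cdot})$, for $a\in[m]$. For two words, the $\emd$ between the datasets of user $i$ equals the fraction of that user's $mh$ positions in which the words differ. Indeed, matching equal first coordinates sends every item to a nearest item of the other dataset. Let $\bK^\omega$ be the input defined by $c(\omega)$, and let $L$ be the loss~\eqref{eq:loss}.

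\emph{Proof of (i).} Since $n\ge20b$, we can partition the users into $\lceil n/(20b)\rceil\le n/(10b)$ blocks of size at most $20b$. Let the committees be all sets of $b$ users that lie within one block. Then $|\calJ|\le n2^{20b}$, and (C1) holds by the pigeonhole principle. Under the hypothesis of (C2), the words $c(\omega)$ and $c(\omega')$ agree in at least $bmh/2=\gamma R$ positions. So (C2) follows from Lemma~\ref{lem:code}(b).

Apply Lemma~\ref{lem:select} with $\sigma=\dep$, $\delta=e^{-\epsilon n/10}$ and $Q=n^22^{40b}(2R+1)$. By Lemma~\ref{lem:depth} its hypotheses hold on all inputs, so the mechanism satisfies $(\epsilon,\delta)$-user-level DP. Also,
\[\ln Q\le40b\ln2+3\ln(2nmh)\le0.028\epsilon n+0.002\epsilon n=0.03\epsilon n.\]
If $D(\bK,\bK^\omega)\ge1/80$ for all $\omega$, then every output has loss $0$. Otherwise, Lemma~\ref{lem:depth} lets us take $Q'=1$, $t_1=0.4n$ and $t_0=n/20$. The loss is then positive with probability at most
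\[e^{0.03\epsilon n}e^{-0.2\epsilon n}\big(3e^{0.1\epsilon n}+e^{0.025\epsilon n}\big)\le4e^{-0.07\epsilon n}\le e^{-\epsilon n/20}.\]

\emph{Proof of (ii).} Let $\calM$ satisfy bounded $(\alpha,\delta')$-$\emd$-DP. Changing one position of a word gives a neighbor at distance $1/(mh)$. By~\eqref{eq:tv}, this changes the output distribution by at most $\alpha/(mh)+\delta'\le10^{-7}\epsilon$ in total variation. The words of adjacent elements of $\Omega$ differ in at most $10/\gamma\le4\cdot10^4/\epsilon$ positions. Lemma~\ref{lem:drift} therefore applies to $P_\omega=\calM(\bK^\omega)$ with $\tau=0.004$.

So for some $\omega$, the output is within distance $2R$ of $\pi(\omega)$ with probability at most $0.012+2^{-R}<0.1$. Every other output has loss $1/80$ on $\bK^\omega$.\qed

\section{Omitted Proofs from Section~\ref{sec:few}}\label{app:few}
We use the following published result. A function on an interval of integers is \emph{quasi-concave} if its superlevel sets are intervals.

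\begin{thm}[Beimel, Nissim and Stemmer~\cite{BNS}]\label{thm:bns}
There is an absolute constant $C_0$ with the following property. Let $N\ge4$, $0<\epsilon\le1$, $0<\delta\le1/2$ and $p\ge2^{C_0\log^*N}\epsilon^{-1}\ln(1/\delta)$. Let $q(0),\dots,q(N)$ be scores of sensitivity $1$. There is an $(\epsilon,\delta)$-DP algorithm which, on every input where $q$ is quasi-concave and $\max q\ge p$, returns $j$ with $q(j)\ge p/2$ with probability at least $0.95$.
\end{thm}
We apply it with each user's dataset as one record, so its guarantee is user-level DP.

\subsection{Proof of Theorem~\ref{thm:few}}
\emph{The task.} In setting (a), let $\calX=V$ with $d_\calX=\min\{d_G/R,1\}$. Take the trivial cover $\Omega=V$, and let $\kappa^\omega=\{\omega\}$. In setting (b), apply Lemma~\ref{lem:code} with $\gamma=1/2$. Let $\calX=[R]\times\Sigma$ and $\kappa^\omega=\{(a,c(\omega)_a):a\in[R]\}$.

In both settings, adjacent $\omega,\omega'$ have $\emd(\kappa^\omega,\kappa^{\omega'})\le18/R$. Moreover, $\emd(\kappa^\omega,\kappa^{\omega'})\le1/2$ implies $d_G(\pi(\omega),\pi(\omega'))<R$. Let $\bK^\omega=(\kappa^\omega,\dots,\kappa^\omega)$, and let $L$ be the loss~\eqref{eq:loss}. The single users form a family of committees satisfying (C1) and (C2).

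\emph{Lower bound.} Change the users one at a time and apply~\eqref{eq:tv}. Lemma~\ref{lem:drift} then applies with $\tau=n(18\alpha/R+\delta')\le0.018$. Since $3\tau+2^{-R}<0.1$, the claim follows as in Theorem~\ref{thm:main}(ii).

\emph{The mechanism.} For $0\le j\le2R+1$, let
\[A(j)=\max\big\{\min\{\dep(z),\dep(z')\}:\ d_G(z,z')\ge j\big\}.\]
Each $A(j)$ has sensitivity $1$, and $A$ is nonincreasing. The mechanism has two steps, each run with parameters $(\epsilon/2,\delta/2)$.
\begin{enumerate}
\item Choose $j\in\{0,\dots,2R\}$ by Theorem~\ref{thm:bns}, with $p=n/20$ and
\[q(j)=\min\{A(j)-0.2n,\ 0.3n-A(j+1)\}.\]
\item Choose the output by Lemma~\ref{lem:select}, with $Q=n^2(3j+1)$ and
\[\sigma(y)=\tfrac12\Big(\min\Big\{\dep(y),\ \max_{z:\,d_G(z,y)\le j}\dep(z)-A(j+1)\Big\}\Big)_+.\]
\end{enumerate}

\emph{Privacy.} Both $q$ and, for fixed $j$, $\sigma$ have sensitivity $1$. On any input, the vertices of depth greater than $A(j+1)$ are pairwise within distance $j$. So the vertices with $\sigma>0$ are pairwise within distance $3j$. They have positive depth, so they lie on at most $n^2$ shortest paths, and each such path contains at most $3j+1$ of them. The bound $Q$ is therefore valid, and composition gives $(\epsilon,\delta)$-user-level DP.

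\emph{Accuracy.} We may assume that $D(\bK,\bK^\omega)<1/80$ for some $\omega$, since otherwise all losses vanish. Lemma~\ref{lem:depth} gives $A(0)>0.4n$. Its proof shows that all vertices of depth greater than $n/20$ lie in one ball of radius $R$, so $A(2R+1)\le n/20$.

The function $q$ is the minimum of a nonincreasing and a nondecreasing function, so it is quasi-concave. At the largest $j$ with $A(j)\ge n/4$, we have $q(j)\ge n/20$. For $C$ large enough, the first step therefore returns, with probability at least $0.95$, a value $j$ with
\[A(j)\ge0.2n\qquad\text{and}\qquad A(j+1)\le0.3n.\]

For such a $j$, there are two vertices of depth at least $0.2n$ at distance at least $j$ from each other. One of them, $z$, is at distance at least $\lceil j/2\rceil$ from the vertex $y_0$ of Lemma~\ref{lem:depth}. The first $\lceil j/2\rceil+1$ vertices of the path from $y_0$ to $z$ have depth at least $0.15n$, and they lie within distance $j$ of $y_0$. Each of them has
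\[\sigma\ge\tfrac12\min\{0.15n,\ 0.4n-0.3n\}=n/20.\]
On the other hand, every vertex of positive loss has $\sigma\le n/40$, by Lemma~\ref{lem:depth}(a).

With $Q'=\lceil j/2\rceil+1$ we have $Q/Q'\le6n^2$. By Lemma~\ref{lem:select}, the second step fails with probability at most
\[6n^2e^{-\epsilon n/80}\Big(\frac6\delta+e^{\epsilon n/160}\Big)\le\frac{42n^2}\delta\,e^{-\epsilon n/160}.\]
This is at most $0.05$ when $C$ is large enough. The total failure probability is at most $0.1$.\qed

\end{document}
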